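# When the equations of states hold for a two-component mixture

Claude

*Autonomous unpublished manuscript*

Chapter 6 of Watanabe's book [1] relates the Bayes generalization and training errors $B_g,B_t$, the Gibbs errors $G_g,G_t$, and the empirical variance $V$. At inverse temperature $\beta=1$, its two equations of states and the asymptotic unbiasedness of WAIC say that the three *defects*

$$
\begin{aligned}
D_1(n)&=nE[\,2(G_t-B_t)-(B_g-B_t)\,],\\
D_2(n)&=nE[\,2(G_t-B_t)-(G_g-G_t)\,],\\
D_3(n)&=nE[\,B_g-B_t\,]-E[V]
\end{aligned}
$$

tend to zero. This is proved there when the log density ratio is an $L^6$-valued analytic function of the parameter. Remark 6.1 (8) and (9) of [1] suggest extensions to mixtures and to weaker hypotheses.

We determine how far such an extension can go for the model named in that remark,

$$p(x|a)=(1-a)q(x)+a\,p_1(x).$$

Both components are known, the true distribution is $q$, and $\beta=1$. The prior mass of $[0,a]$ is asymptotically proportional to $a^h$ for some $h>0$. We assume that $p_1$ is absolutely continuous with respect to $q$, and impose no further moment condition. There are four main results.

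Firstly, we give a criterion in terms of the Kullback–Leibler distance $K(a)$. The defects tend to zero for every $h$ if and only if

$$K(a)\ \text{is regularly varying at } a=0 \text{ with index } 1 \text{ or } 2.$$

Otherwise none of the three tends to zero, for every $h$ outside a discrete set. For the contaminated normal model $(1-a)N(0,1)+aN(0,\sigma^2)$, $\sigma\neq1$, the criterion is $\sigma^2\le2$.

Secondly, we measure the failure when $p_1/q$ has a regularly varying tail of index $-\alpha$, $1<\alpha<2$. Then $nE[B_g]\to h/\alpha$, whereas the WAIC estimate of this number satisfies

$$\lim_{n\to\infty}E[nB_t+V]\sim-\kappa_\alpha h^{\alpha/2}\qquad(h\to0),$$

with $\kappa_\alpha>0$. For small $h$ it has the wrong sign and the wrong order. In products of such models the bias is arbitrarily large while the learning coefficient is arbitrarily small.

Thirdly, we treat a prescribed prior. For each $h$, including that of the uniform prior, at least one equation of states fails in the contaminated normal model when $\sigma$ is large enough.

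Lastly, we construct a one-parameter model which shows that analyticity in [1] cannot be replaced by $C^\infty$ smoothness, even with all moments of all derivatives.

The question of weaker conditions was raised in [2]. We use the functional cumulant generating function of [3]; the variance along the path that inserts one observation is also studied in [4]. That influential observations make WAIC unreliable in finite samples is reported in [5]. The Gaussian–Poisson limit in Section 1 is an instance of Le Cam's infinitely divisible experiments [6]. Battey, McCullagh and Xiang [7] used stable laws to study maximum likelihood in the same mixture, and the threshold $\sigma^2=2$ is known in signal detection [8]. To our knowledge, the criterion, the asymptotic failures above, and the averaging inequality behind them (Lemma 4) are new.

## 1 Limit form of the likelihood ratio

**Definition 1 (Mixture model)** Let $q$ and $p_1$ be densities of different distributions, with $p_1=0$ almost everywhere on $\{q=0\}$. Let $X,X_1,X_2,\dots$ be independent with density $q$. Put $Y=p_1(X)/q(X)-1$, and define $Y_i$ likewise. Thus $Y\ge-1$ and $E[Y]=0$.

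The parameter set is $[0,\bar a]$, where $0<\bar a\le1$ and $1+\bar aY$ is bounded below by a positive constant. The last requirement is automatic if $\bar a<1$.

The letters $c,C$ denote positive constants which do not depend on $n$. With $\rho(z)=z-\log(1+z)$, we have $K(a)=E[\rho(aY)]$. This function is continuous, convex and strictly increasing, and $K(0)=0$. On the range of $aY$, the three functions $\rho(z)$, $(\sqrt{1+z}-1)^2$ and $\min(z^2,|z|)$ are comparable. Hence

$$uK(a)\le K(ua)\le Cu^2K(a)\qquad(u\ge1,\ ua\le\bar a).\tag{1}$$

For large $n$, define $a_n$ by $nK(a_n)=1$. Then $a_n\to0$, and $a_n/a_{n+1}\to1$ by (1). Let $\mu_n$ be $n$ times the law of $a_nY$. Then $\tau_n(dy)=\rho(y)\mu_n(dy)$ is a probability measure on $[-a_n,\infty)$.

**Definition 2 (Limit process)** A *limit measure* is a weak limit $\tau$ of a subsequence of $\tau_n$ on the compact space $[-1/2,\infty]$. It is carried by $[0,\infty]$. Put $b_0=\tau(\{0\})$, $b_\infty=\tau(\{\infty\})$, and $\mu=\tau/\rho$ on $(0,\infty)$.

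Let $\mathcal N$ be a Poisson random measure with intensity $\mu$, and let $Z$ be an independent standard normal variable. Define

$$L(t)=t\Big(\sqrt{2b_0}\,Z-b_\infty+\int y\,(\mathcal N-\mu)(dy)\Big)-b_0t^2-\int\rho(ty)\,\mathcal N(dy).$$

Since $\int\min(y,y^2)\,d\mu<\infty$, this is a finite, continuous, concave function on $[0,\infty)$ with $L(0)=0$.

Along the subsequence,

$$nK(ta_n)=\int\frac{\rho(ty)}{\rho(y)}\,\tau_n(dy)\to k(t):=b_0t^2+b_\infty t+\int\rho(ty)\,\mu(dy).\tag{2}$$

The convergence is locally uniform, by monotonicity. The rescaled log likelihood ratio is

$$L_n(t)=\sum_{i=1}^{n'}\log(1+ta_nY_i)\qquad(0\le t\le\bar a/a_n),$$

with $L_n=-\infty$ for larger $t$. We allow both $n'=n$ and $n'=n-1$.

**Theorem 1** *(1) If $\tau_n\to\tau$ along a subsequence, then along it the finite-dimensional laws of $L_n$ converge to those of $L$. These laws depend continuously on $\tau$.*

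*(2) Let $\Lambda$ be $L_n$ or $L$, and put $R=\sup\{t:\Lambda(t)\ge-1\}$. Then*

$$\Lambda\ge-1\ \text{on }[0,R],\qquad\Lambda(t)\le-t/R\ \ (t>R),\qquad P(R>t)\le Ce^{-ct}.\tag{3}$$

*For $\Lambda=L$, the constants in (3) are absolute.*

*(3) Let $0<\theta<1$, and let $\omega$ be a measure with $\omega[0,t]\le C_1(1+t)^h$. Then $E[(\int e^\Lambda d\omega)^\theta]\le C$, where $C$ depends on $\omega$ only through $C_1$ and $h$.*

*Proof of Theorem 1* (1) Put $u(y)=\sum_j\xi_j\log(1+t_jy)$ and

$$\Theta(y)=\frac{e^{iu(y)}-1-iu'(0)y}{\rho(y)}.$$

For small $\delta>0$ this function is continuous on $[-\delta,\infty]$, with $\Theta(0)=-u'(0)^2-i\sum_j\xi_jt_j^2$ and $\Theta(\infty)=-iu'(0)$. Since $E[Y]=0$,

$$E\big[e^{i\sum_j\xi_jL_n(t_j)}\big]=\Big(1+\frac1n\int\Theta\,d\tau_n\Big)^{n'}\to\exp\int\Theta\,d\tau.$$

By the exponential formula for Poisson integrals, the limit is the characteristic function of $(L(t_j))_j$. It is continuous in $\tau$.

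(2) The first two claims follow from concavity and $\Lambda(0)=0$. For $1\le t\le\bar a/a_n$, eq. (1) gives

$$E[e^{L_n(t)/2}]=\Big(1-\tfrac12E\big[(\sqrt{1+ta_nY}-1)^2\big]\Big)^{n'}\le e^{-cnK(ta_n)}\le e^{-ct}.$$

Also $E[e^{L_n(t)}]\le1$ for all $t$. Both bounds pass to $L$ by Fatou's lemma. Now use $P(R>t)\le P(\Lambda(t)\ge-1)$ and Markov's inequality. The process $L$ does not depend on $\bar a$, and the choice $\bar a=1/2$ makes the constants absolute.

(3) The integral over $t>R$ is at most $C(1+R)^h$. Split $[0,R]$ into unit intervals. By Hölder's inequality and $E[e^{\Lambda(t)}]\le1$, the $\theta$-th moment of the integral over $[0,R]$ is at most

$$\sum_{j\ge0}P(R\ge j)^{1-\theta}\,\omega[0,j+1]^\theta\le C.\qquad\square$$

**Theorem 2** *(1) The following conditions are equivalent.*

- *(a) $K(ta)/K(a)\to t^\iota$ as $a\to0$ for all $t>0$, where $\iota=1$ or $\iota=2$.*
- *(b) $P(Y>1/a)=o(K(a))$ as $a\to0$.*
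- *(c) $\mu=0$ for every limit measure.*

*We then call the mixture **jump-free**.*

*(2) Let $P(Y>y)$ be regularly varying at infinity with index $-\alpha$. If $\alpha=1$ or $2$, the mixture is jump-free. If $1<\alpha<2$, then*

$$K(a)\sim c_\alpha P(Y>1/a),\qquad c_\alpha=\frac{\pi}{\sin\pi(\alpha-1)},$$

*and the whole sequence $\tau_n$ converges, with*

$$b_0=b_\infty=0,\qquad\mu(dy)=c_\alpha^{-1}\alpha\,y^{-\alpha-1}dy.\tag{4}$$

*Proof of Theorem 2* (1) Assume (b). For each $y>0$, eq. (1) gives $\mu_n(y,\infty)=P(Y>y/a_n)/K(a_n)\to0$, so (c) holds.

Conversely, the bounded function $1_{\{y>1\}}/\rho(y)$ is continuous and zero at $0$ and at $\infty$. Thus (c) gives $nP(Y>1/a_n)\to0$. Monotonicity between $a_{n+1}$ and $a_n$ then gives (b).

The ratio $\rho(y/2)/\rho(y)$ equals $1/4$ at $0$ and $1/2$ at $\infty$, and lies strictly between these values on $(0,\infty)$. Under (a), its $\tau$-integral $k(1/2)$ is $1/4$ or $1/2$. Hence (a) implies (c).

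Assume (c). Since $a_n/a_{n+1}\to1$, every sequence $a\to0$ has a subsequence along which

$$K(ta)/K(a)\to k(t)=b_0t^2+(1-b_0)t.$$

Every such $k$ satisfies $k(1)-6k(1/2)+8k(1/4)=0$. Therefore the numbers $Q_j=K(2^{-j})/K(2^{-j-1})$ have all their limit points in $[2,4]$, and

$$Q_{j+1}=\phi(Q_j)+o(1),\qquad\phi(x)=8/(6-x).$$

Here $\phi$ is increasing, and $\phi(x)<x$ on $(2,4)$.

Suppose that $Q_j$ does not tend to $4$. Then $Q_j\le x$ infinitely often for some $x\in(2,4)$, and the recursion gives $Q_j\le x$ for all large $j$. As $\limsup Q_j\le\phi(\limsup Q_j)$, it follows that $Q_j\to2$.

Thus, along $a=2^{-j}$, either every limit has $b_0=1$ or every limit has $b_0=0$. Locally uniform convergence in $t$ extends this to all $a\to0$, which is (a).

(2) We have

$$K(a)=E[\rho(aY);Y<0]+\int_0^\infty\frac{y}{1+y}\,P(Y>y/a)\,dy.$$

If $\alpha=1$ or $2$, then $\int_0^\infty y^{1-\alpha}(1+y)^{-1}dy=\infty$, and Fatou's lemma gives (b).

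If $1<\alpha<2$, that integral equals $c_\alpha$. Potter's bound [10, Theorem 1.5.6] states that, for any $\delta>0$,

$$\frac{P(Y>y/a)}{P(Y>1/a)}\le2\max(y^{-\alpha-\delta},y^{-\alpha+\delta})$$

once $1/a$ and $y/a$ exceed a constant. The remaining range of $y$ and the event $Y<0$ contribute $O(a^2)=o(P(Y>1/a))$. Dominated convergence gives the asymptotics of $K$.

Hence $\mu_n(y,\infty)\to y^{-\alpha}/c_\alpha$. The resulting $\mu$ has $\int\rho\,d\mu=1$, so no mass is left for $0$ or $\infty$. $\square$

**Example 1 (Contaminated normal model [9])** Let $q=N(0,1)$ and $p_1=N(0,\sigma^2)$, $\sigma\ne1$. If $\sigma^2<2$, then $E[Y^2]<\infty$ and $K(a)\sim a^2E[Y^2]/2$. If $\sigma>1$, then $1+Y\ge1/\sigma$, so $\bar a=1$ is allowed, and the normal tail estimate gives

$$P(Y>y)\sim\frac{(\sigma y)^{-\alpha}}{\sqrt{\pi\alpha\log y}},\qquad\alpha=\frac{\sigma^2}{\sigma^2-1}.$$

By Theorem 2, this mixture is jump-free exactly when $\sigma^2\le2$.

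## 2 Posterior distribution and stochastic complexity

**Definition 3 (Exponent of a prior)** A probability measure $\varphi$ on $[0,\bar a]$ has *exponent* $h>0$ if $\varphi[0,a]/a^h$ has a finite positive limit as $a\to0$.

For example, $\mathrm{Beta}(h,h')$ has exponent $h$. Define $\varphi_n[0,t]=\varphi[0,ta_n]/\varphi[0,a_n]$. A prior of exponent $h$ satisfies

$$\varphi_n[0,ut]\le Cu^h\varphi_n[0,t],\qquad\varphi_n[0,t]\to t^h\qquad(u\ge1,\ t>0).\tag{5}$$

The posterior distribution of $t=a/a_n$ is proportional to $e^{L_n}d\varphi_n$. The *limit posterior* is proportional to $t^{h-1}e^{L(t)}dt$. We write $\langle\cdot\rangle$ for the mean under either one. The normalized stochastic complexity is

$$F_n^0=-\log\int\prod_{i=1}^n(1+aY_i)\,\varphi(da).$$

**Theorem 3** *Suppose that $\tau_n\to\tau$ and (5) hold along a subsequence. Then the following hold along it.*

*(1) Both posteriors satisfy $\langle t^p\rangle\le C_pR^p$ for $p>0$. For the limit posterior, $C_p$ can be chosen independently of $h\in(0,1]$.*

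*(2) On a suitable probability space, the posterior converges almost surely to the limit posterior, weakly and with all moments.*

*(3) $F_n^0+\log\varphi[0,a_n]$ converges in law, and its expectation is bounded.*

*Proof of Theorem 3* (1) The normalizing integral is at least $e^{-1}\varphi_n[0,R]$. By (3) and (5),

$$\langle t^p\rangle\le R^p\Big(1+C\sum_{j\ge1}(j+1)^{p+h}e^{-j}\Big).$$

The same argument applies to $t^{h-1}dt$.

(2) By Skorokhod's theorem we may assume that, almost surely, $L_n(t)\to L(t)$ at all positive rationals. By concavity, the convergence is locally uniform on $(0,\infty)$, and the $L_n$ are uniformly bounded above near $0$.

Choose $t_1$ with $L(t_1)<-1$. For large $n$ we have $L_n(t)\le-t/t_1$ on $[t_1,\infty)$. Since $\varphi_n[0,t]\le C(1+t)^h$ and the limit of $\varphi_n$ has no atom at $0$,

$$\int Fe^{L_n}d\varphi_n\to h\int_0^\infty F(t)\,t^{h-1}e^{L(t)}dt$$

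for every continuous $F$ of polynomial growth.

(3) The variable in question is $-\log\int e^{L_n}d\varphi_n$, which converges by the last display. Jensen's inequality on $[0,1]$ bounds its mean above by $nK(a_n)=1$. Its mean is at least $-2\log E[(\int e^{L_n}d\varphi_n)^{1/2}]$, which is bounded below by Theorem 1 (3). $\square$

**Remark 1** In Example 1 with $\sigma^2>2$ and a prior of exponent $h$, it follows that

$$F_n^0-\lambda\log n+\frac\lambda2\log\log n,\qquad\lambda=h(1-\sigma^{-2}),$$

converges in law. The expansion keeps the form it has in [1]. However, $\lambda$ can be irrational, and the order $m=1+\lambda/2$ need not be an integer.

## 3 Bayes and Gibbs errors

We state the results in Section 3.1, prepare five lemmas in Section 3.2, and complete the proofs in Section 3.3.

### 3.1 Validity of the equations of states

**Definition 4 (Errors)** Let $f(x,a)=\log(q(x)/p(x|a))$, and let $E_a$ and $\mathrm{Var}_a$ be the posterior mean and variance given $X_1,\dots,X_n$. Put

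$$B_g=-E_X\log E_a[e^{-f(X,a)}],\qquad B_t=-\frac1n\sum_{i=1}^n\log E_a[e^{-f(X_i,a)}],$$

$$G_g=E_a[K(a)],\qquad G_t=\frac1n\sum_{i=1}^nE_a[f(X_i,a)],\qquad V=\sum_{i=1}^n\mathrm{Var}_a\,f(X_i,a).$$

The WAIC estimate of $B_g$ is $B_t+V/n$. We write $\bar B_g=\lim nE[B_g]$, and similarly for the other three errors. Also $\bar V=\lim E[V]$ and $\bar D_j=\lim D_j(n)$.

**Definition 5 (Fluctuation function)** Put $\ell=\log(1+ty)$ and

$$\psi(s,y)=\log\langle e^{s\ell}\rangle,\qquad\langle F\rangle_s=\frac{\langle Fe^{s\ell}\rangle}{\langle e^{s\ell}\rangle}.$$

Primes denote derivatives in $s$, so $\psi''$ is the variance of $\ell$ under $\langle\cdot\rangle_s$. Using the limit posterior, define

$$v(s)=E\Big[2b_0\big(\langle t^2\rangle-\langle t\rangle^2\big)+\int\psi''(s,y)\,\mu(dy)\Big]\qquad(0\le s\le2).$$

**Theorem 4** *Suppose that $\tau_n\to\tau$ and (5) hold along a subsequence. Along it, all the limits in Definition 4 exist and are finite, and*

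$$
\begin{aligned}
\bar G_g&=E\langle k(t)\rangle,&\bar B_g&=\bar G_g-\int_0^1(1-s)v(s)\,ds,\\
\bar G_t&=\bar G_g-\int_0^1v(s)\,ds,&\bar B_t&=\bar G_t-\int_1^2(2-s)v(s)\,ds,\qquad\bar V=v(1).
\end{aligned}
$$

The formulas of [1] correspond to a constant function $v$, equal to twice the singular fluctuation.

**Main Theorem 1 (Criterion)** *Consider a mixture as in Definition 1, with $\beta=1$.*

*(1) If it is jump-free, then $D_1(n),D_2(n),D_3(n)\to0$ for every prior that has an exponent.*

*(2) If it is not jump-free, there is a set $H$, with no accumulation point in $(0,\infty)$, such that the following holds. Along a subsequence, for every prior of exponent $h\notin H$, all three defects converge to nonzero limits.*

**Main Theorem 2 (Size of the failure)** *Let $P(Y>y)$ be regularly varying with index $-\alpha$, $1<\alpha<2$, and let the prior have exponent $h$. The limits in Definition 4 exist along the whole sequence, they depend only on $(\alpha,h)$, and $\bar B_g=h/\alpha$. As $h\to0$,*

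$$\bar B_t\sim-\kappa_\alpha h^{\alpha/2},\qquad\bar V=O(h^\theta)\ \text{ for every }\theta<1,$$

$$\bar D_1\sim\tfrac12\bar D_2\sim\bar D_3\sim\kappa_\alpha h^{\alpha/2},$$

*where*

$$\kappa_\alpha=2\Big|\cos\frac{\pi\alpha}2\Big|\;E\Big[\Big(\int_0^\infty te^{L(t)}dt\Big)^{\alpha/2}\Big]\in(0,\infty).$$

**Corollary 1** *Let $p(x|a)$ be the contaminated normal model with $\sigma^2>2$, and let $\epsilon>0$. There are integers $d,m$ such that the model $\prod_{i=1}^dp(x_i|w_i^m)$, with the uniform prior on $[0,1]^d$ and true distribution $N(0,I_d)$, satisfies*

$$0<\bar B_g<\epsilon,\qquad\bar V<\epsilon,\qquad\bar B_t<-1/\epsilon.$$

*Proof of Corollary 1* The posterior is a product, so the four errors and $V$ are sums over the coordinates. Each coordinate has exponent $h=1/m$. Choose $\alpha/2<b<\theta<1$, put $d=\lceil m^b\rceil$, and let $m\to\infty$ in Main Theorem 2. $\square$

**Main Theorem 3 (Prescribed prior)** *Fix $h>0$. In the contaminated normal model with a prior of exponent $h$,*

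$$\lim_{\sigma\to\infty}\sigma^2(2\bar D_2-3\bar D_1)=\Delta(h)>0,$$

*where*

$$\Delta(h)=2\sqrt h\arctan\frac1{\sqrt h}-h\log\Big(1+\frac1h\Big)-2h\Big(\frac{\Gamma'(h+1)}{\Gamma(h+1)}-\log h\Big).$$

*Thus at least one equation of states fails for every sufficiently large $\sigma$.*

**Remark 2** (1) Remark 6.1 (8) of [1] writes the two mixing weights as squares of the coordinates on a circle. A continuous positive prior density on the circle induces exponent $h=1/2$. By Main Theorem 3, this substitution cannot extend the equations of states to all pairs of components.

(2) The constants in Main Theorem 3 are small for ordinary priors: $\Delta(1)\approx0.032$ and $\Delta(1/2)\approx0.072$. The large relative errors in Main Theorem 2 occur for priors that strongly favor small weights.

(3) Leave-one-out cross validation remains unbiased up to $o(1/n)$ for every mixture in Definition 1 and every prior with an exponent. Its mean is $E[B_g]$ for $n-1$ observations, and the proof of Theorem 4 gives the same subsequential limits for $n-1$ as for $n$. Hence, when $\bar D_3\neq0$, cross validation and WAIC differ in mean at order $1/n$.

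(4) We do not determine the exceptional set $H$, and we make no claim for $\beta\ne1$.

### 3.2 Basic lemmas

**Lemma 1** *Let $0\le s\le2$. Let $y$ lie in the support of $\mu_n$ or, for the limit posterior, let $y>0$. Under (5),*

$$0\le\psi''(s,y)\le\langle\ell^4\rangle_s^{1/2}\le C(1+R)^3\log^2(1+|y|).$$

*For the limit posterior, $C$ depends only on $h$ and is uniform for $h\le1$.*

*Proof of Lemma 1* If $|y|\le1$, then $|\ell|\le Ct|y|$ and $c\le e^{s\ell}\le(1+t)^2$. Apply Theorem 3 (1).

If $y>1$, then $\ell\ge0$. The function $\log^4(e^3+x)$ is concave for $x\ge0$, so

$$\langle\ell^4\rangle_s\le\log^4\big(e^3+\langle e^{3\ell}\rangle\big)\le\log^4\big(e^3+Cy^3(1+R)^3\big).$$

This implies the bound. $\square$

Note that $\log^2(1+|y|)/\rho(y)$ is bounded and tends to zero as $y\to\infty$.

**Lemma 2** *There is a random variable $U$, not depending on $h$, such that $E[U^\theta]<\infty$ for every $0<\theta<1$ and the limit posterior satisfies $\langle t+t^2\rangle\le hU$ for $0<h\le1$. Moreover,*

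$$v(s)\le C_\theta h^\theta\qquad(0\le s\le1,\ 0<h\le1,\ 0<\theta<1).\tag{6}$$

*Proof of Lemma 2* The normalizing integral is at least $R^h/(eh)$. Split the numerator at $R$ and use (3). This gives the first claim with

$$U=e(1+R)\Big(2R+\int_0^\infty e^{L(t)}dt\Big).$$

The moments of $U$ of order less than one are finite by Theorem 1 and Hölder's inequality.

Choose $0<\epsilon\le1$ with $\theta(1+\epsilon)<1$. For $z\ge0$ we have $(1+z)\log^2(1+z)\le C\min(z^2,z^{1+\epsilon})$. Thus, for $s\le1$,

$$\psi''(s,y)\le\langle\ell^2e^\ell\rangle\le C\min(y^2,y^{1+\epsilon})\,hU.$$

Multiply the $\theta$-th power of this bound by the $(1-\theta)$-th power of the bound in Lemma 1. The result is

$$\psi''(s,y)\le Ch^\theta U^\theta(1+R)^3\rho(y).$$

Dividing by $\rho(y)$ and letting $y\to0$ gives the corresponding bound for $2(\langle t^2\rangle-\langle t\rangle^2)$. Integrate against $\tau$ and take expectations, using Hölder's inequality. $\square$

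The next two lemmas are deterministic.

**Lemma 3** *Let $g$ be a positive, continuous, log-concave probability density on $[0,\infty)$. After a change of scale in $t$, it satisfies:*

*(1) $g(t)\le e\,g(t')$ whenever $0\le t\le t'\le1$;*

*(2) $\int_{1/2}^4g\,dt\ge1/5$;*

*(3) $\int t^pg\,dt\le C_p$ for $p>-1$, where $C_p$ is locally bounded in $p$ and does not depend on $g$.*

*Proof of Lemma 3* Choose the scale so that a maximum point $t_0$ satisfies $t_0<1$ and $g(1)=g(t_0)/e$. Unimodality gives (1). It follows that $g\le2e$ on $[0,1/2]$ and that $\int_{1/2}^\infty g\ge1/(1+e)$.

Put $b=1-t_0\le1$. Then $bg(1)\le1$, and log-concavity gives $g(1+bu)\le g(1)e^{-u}$ for $u\ge0$. Hence $\int_{1+u}^\infty g\le e^{-u}$. These bounds give (3). They also give (2), because $1/(1+e)-e^{-3}>1/5$. $\square$

For a function $\chi$ with $\chi(0)=0$, define

$$
\begin{aligned}
d_1&=\chi(1)-\chi(-1)-2\chi'(0),\\
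d_2&=2\chi(1)-3\chi'(0)+\chi'(-1),\\
d_3&=\chi(1)+\chi(-1)-\chi''(0).
\end{aligned}\tag{7}
$$

These will be the contributions of one observation to the three defects. They need not be positive for a given prior, but one fixed average over the exponent always is.

**Lemma 4 (Averaging inequality)** *There is an absolute constant $\gamma\in(1/2,1)$ with the following property. Let $g$ be as in Lemma 3 and let $y>0$. Let $\langle\cdot\rangle$ be the mean under the density proportional to $t^{h-1}g(t)$, and define $d_j(h)$ by (7) with $\chi(s)=\log\langle(1+ty)^s\rangle$. Then*

$$\int_0^1d_j(h)\,h^{-1-\gamma}dh>0\qquad(j=1,2,3).$$

*Proof of Lemma 4* A change of scale only changes $y$, so we normalize $g$ as in Lemma 3. Let $1/2<\gamma<1$. No constant below depends on $g$, $y$, $h$ or $\gamma$.

*Step 1: the normalizing factor.* Put $r(h)=1/\int t^{h-1}g\,dt$. For $h\le1$, Lemma 3 gives

$$\langle1_{\{t\ge1/2\}}\rangle\ge r/20,\qquad r\le20,\qquad\langle t^p\rangle\le Cr\quad(1/4\le p\le3).\tag{8}$$

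Furthermore,

$$\frac h{r(h)}=\int_0^1g(u^{1/h})\,du+h\int_1^\infty t^{h-1}g(t)\,dt.$$

Apply Lemma 3 (1) to the first term, and note that the second increases with $h$. We obtain

$$r(h')\ge\frac{h'}{eh}\,r(h)\qquad(0<h'\le h\le1),\tag{9}$$

and also $r(h)\le eh/g(0)$. Thus $J=\int_0^1r(h)h^{-1-\gamma}dh$ is finite and positive.

Integrating (9) over $h'\in(0,h)$ gives $r(h)\le Mh^\gamma$, where $M=e(1-\gamma)J$. Consequently,

$$\int_0^1r(h)^2h^{-1-\gamma}dh\le\int_0^\infty\min(20,Mh^\gamma)^2h^{-1-\gamma}dh=\frac{40M}\gamma\le C(1-\gamma)J.\tag{10}$$

*Step 2: large $y$.* Put $z=ty$ and $\ell=\log(1+z)\ge0$. We have $-\langle\ell\rangle\le\chi(-1)\le0$, $\chi'(-1)\ge0$ and $\ell+\ell^2\le Cz^{1/4}$. By (8), for each $j$,

$$d_j\ge\chi(1)-3\langle\ell+\ell^2\rangle\ge\log(1+yr/40)-Cy^{1/4}r.$$

Let $y\ge1$. In the integral of the logarithm, keep only $h\le1/y$, substitute $h/y$ for $h$, and use (9). This gives

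$$\int_0^1\log\Big(1+\frac{yr(h)}{40}\Big)\frac{dh}{h^{1+\gamma}}\ge y^\gamma\int_0^1\log\Big(1+\frac{r(h)}{40e}\Big)\frac{dh}{h^{1+\gamma}}\ge cy^{1/2}J.$$

The integral in the lemma is therefore at least $(cy^{1/2}-Cy^{1/4})J$. This is positive when $y$ exceeds an absolute constant $y_0$.

*Step 3: $y\le y_0$.* Put

$$A_+=\langle e^\ell-1\rangle,\qquad A_-=\langle1-e^{-\ell}\rangle,\qquad A_0=\langle\ell e^{-\ell}\rangle.$$

For $z\ge0$ we have $z-\ell e^{-\ell}\le2z^2$ and $\sinh\ell-\ell\le z^3/6$. By (8),

$$0\le A_0\le A_-\le A_+\le Cyr,\qquad A_+-A_0\le Cy^2r,\qquad\langle\sinh\ell-\ell\rangle\le Cy^3r.\tag{11}$$

Introduce the functions

$$
\begin{aligned}
e_1&=2\sinh\ell-2\ell&&\ge\ell^3/3,\\
e_2&=2(e^\ell-1)-3\ell+\ell e^{-\ell}&&\ge\ell^3/3,\\
e_3&=2\cosh\ell-2-\ell^2&&\ge\ell^4/12.
\end{aligned}
$$

Use $\log(1+x)\ge x-x^2/2$, $-\log(1-x)\ge x+x^2/2$, and $\chi'(-1)=A_0/(1-A_-)\ge A_0+A_0^2$. They give

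$$d_1\ge\langle e_1\rangle-\tfrac12(A_+^2-A_-^2),\qquad d_2\ge\langle e_2\rangle-(A_+^2-A_0^2).$$

Next, $\chi(1)+\chi(-1)=\log(1+x)$, where $x=A_+-A_--A_+A_-$ lies in $[0,A_+-A_-]$. Since $A_+A_-\le\langle\sinh\ell\rangle^2$,

$$d_3\ge\langle e_3\rangle-\big(\langle\sinh\ell\rangle^2-\langle\ell\rangle^2\big)-\tfrac12(A_+-A_-)^2.$$

On $\{t\ge1/2\}$ we have $\ell\ge cy$, because $y\le y_0$. Hence (8) and (11) give

$$d_j\ge y^{m_j}(cr-Cr^2),\qquad m_1=m_2=3,\quad m_3=4.$$

By (10), the integral in the lemma is at least $y^{m_j}\big(c-C(1-\gamma)\big)J$. This is positive once $\gamma$ is close enough to $1$. $\square$

**Lemma 5** *For the limit posterior, $E\int\psi''(s,y)\,\mu(dy)$ is a real analytic function of $h>0$. Near each $h_0>0$ it has a holomorphic extension whose radius and bound are uniform in $s\in[0,2]$.*

*Proof of Lemma 5* Fix $L$, $s$ and $y$. The density proportional to $e^{L(t)}(1+ty)^s$ is log-concave. Let $T$ be its unit of scale in Lemma 3, and take the means $\langle\cdot\rangle_s$ at $h=h_0$. By Lemma 3 (2) and (3),

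$$\big\langle e^{(h_0/2)|\log(t/T)|}\big\rangle_s\le C,$$

where $C$ depends only on $h_0$.

Thus there is $\epsilon>0$, depending only on $h_0$, such that for complex $|z|<\epsilon$ the function $\xi=(t/T)^z$ satisfies $|\langle\xi\rangle_s|\ge1/2$ and $\langle|\xi|^2\rangle_s\le C$.

The mean of a function $F$ at exponent $h_0+z$ is $\langle F\xi\rangle_s/\langle\xi\rangle_s$. It is holomorphic in $z$, with modulus at most $C\langle F^2\rangle_s^{1/2}$. Taking $F=\ell$ and $F=\ell^2$ extends $\psi''$ holomorphically, with modulus at most $C\langle\ell^4\rangle_s^{1/2}$. By Lemma 1 this bound is integrable with respect to $P\otimes\mu$, uniformly in $s$. $\square$

### 3.3 Proofs of the main results

*Proof of Theorem 4* For the posterior based on $n'$ observations, put

$$v_n(s)=E\int\psi''(s,y)\,\mu_n(dy)=E\int\frac{\psi''(s,y)}{\rho(y)}\,\tau_n(dy).$$

Work on the probability space of Theorem 3 (2). Let $y_n\ne0$ lie in the support of $\mu_n$, and suppose that $y_n\to y\in[0,\infty]$. Then $\psi''(s,y_n)/\rho(y_n)$ converges to the following quantities for the limit posterior:

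- $2(\langle t^2\rangle-\langle t\rangle^2)$ if $y=0$;
- $\psi''(s,y)/\rho(y)$ if $0<y<\infty$;
- $0$ if $y=\infty$.

The last case follows from Lemma 1. In the first two, $\log(1+ty_n)/y_n$ and $(1+ty_n)^s$ converge locally uniformly in $t$ and have a common polynomial bound.

The integrand is bounded by $C(1+R)^3$. The extended continuous mapping theorem therefore gives convergence of its $\tau_n$-integral, and (3) gives uniform integrability. Hence $v_n(s)\to v(s)$, boundedly on $[0,2]$. In the same way, (1) and (2) give

$$-E\int\psi'(0,y)\,\mu_n(dy)=E\langle nK(ta_n)\rangle\to E\langle k(t)\rangle.$$

For $n'=n$, the definitions give

$$nG_g=-\int\psi'(0,y)\,d\mu_n,\qquad nB_g=-\int\psi(1,y)\,d\mu_n.$$

For $n'=n-1$, the full posterior is $\langle\cdot\rangle_1$ with $y=a_nY_n$. By exchangeability,

$$nE[G_t]=-E\int\psi'(1,y)\,d\mu_n,\qquad nE[B_t]=-E\int\big(\psi(2,y)-\psi(1,y)\big)\,d\mu_n,$$

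and $E[V]=v_n(1)$. Since $\psi(0,y)=0$, Taylor's formula with integral remainder yields the stated limits. $\square$

*Proof of Main Theorem 1* By Theorem 4, along any subsequence on which $\tau_n$ converges,

$$
\begin{aligned}
\bar D_1&=\int_1^2(2-s)v\,ds-\int_0^1sv\,ds,\\
\bar D_2&=2\int_1^2(2-s)v\,ds-\int_0^1v\,ds,\\
\bar D_3&=\int_0^1sv\,ds+\int_1^2(2-s)v\,ds-v(1).
\end{aligned}\tag{12}
$$

Each expression vanishes when $v$ is constant.

(1) Every subsequence has a further subsequence on which $\tau_n$ converges. There $\mu=0$, so $v$ is constant and the defects tend to zero.

(2) Choose a subsequence with $\mu\ne0$. The term containing $b_0$ cancels in (12). Integration by parts in $s$ gives

$$\bar D_j(h)=E\int d_j\,\mu(dy),$$

where $d_j$ is given by (7) with $\chi(s)=\psi(1+s,y)-\psi(1,y)$. This is the function $\chi$ of Lemma 4 for the log-concave density $g\propto(1+ty)e^{L(t)}$.

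Each $d_j$ has the form (12) with $\psi''\ge0$ in place of $v$. Its negative part is therefore at most $\int_0^1\psi''\,ds+\psi''(1,y)$. By (6) with $\theta>\gamma$, this is integrable with respect to $P\otimes\mu\otimes h^{-1-\gamma}dh$ on $0<h\le1$. We may thus exchange the integrals, and Lemma 4 gives

$$\int_0^1\bar D_j(h)\,h^{-1-\gamma}dh=E\int\Big(\int_0^1d_j\,h^{-1-\gamma}dh\Big)\mu(dy)\in(0,\infty].$$

So no $\bar D_j$ is identically zero. Each is real analytic on $(0,\infty)$ by Lemma 5 and (12). Let $H$ be the union of their zero sets. $\square$

*Proof of Main Theorem 2* The limits exist and depend only on $(\alpha,h)$, by (4) and Theorem 4.

Theorems 2 and 3 give

$$E[F_n^0]=-h\log a_n+O(1)\sim\frac h\alpha\log n.$$

By definition, $E[B_g]=E[F_{n+1}^0]-E[F_n^0]$. Since $nE[B_g]$ converges, summation shows that its limit is $h/\alpha$.

Next, Theorem 4 gives

$$\bar B_g-\bar B_t=E\int\big(\psi(2,y)-2\psi(1,y)\big)\,d\mu=E\int\log\Big(1+\frac{y^2(\langle t^2\rangle-\langle t\rangle^2)}{(1+y\langle t\rangle)^2}\Big)\mu(dy).$$

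As $h\to0$, we have $h\int t^{h-1}e^Ldt\to1$. Hence

$$\langle t^2\rangle/h\to I:=\int_0^\infty te^{L(t)}dt,$$

while $\langle t\rangle\le hU$ by Lemma 2.

Substitute $y=u/\sqrt h$, so that $\mu(dy)=h^{\alpha/2}\mu(du)$. The integrand tends to $\log(1+u^2I)$ and is at most $\log(1+u^2U)$. For $x>0$,

$$\int\log(1+u^2x)\,\mu(du)=\frac{\pi\,x^{\alpha/2}}{c_\alpha\sin(\pi\alpha/2)}=2\Big|\cos\frac{\pi\alpha}2\Big|\,x^{\alpha/2}.$$

Since $E[U^{\alpha/2}]<\infty$, dominated convergence gives $\bar B_g-\bar B_t\sim\kappa_\alpha h^{\alpha/2}$, with $0<\kappa_\alpha<\infty$.

Finally,

$$\bar B_g-\bar B_t=\int_0^1sv\,ds+\int_1^2(2-s)v\,ds.$$

Apply (6) with $\theta>\alpha/2$. It shows that $v(1)$ and the integrals over $[0,1]$ in (12) are $O(h^\theta)=o(h^{\alpha/2})$. The remaining claims follow. $\square$

*Proof of Main Theorem 3* As $\sigma\to\infty$, we have $\alpha\to1$ and $c_\alpha\sim\sigma^2$. The measure $\tau$ given by (4) converges to the point mass at $\infty$, so $L(t)\to-t$ by Theorem 1. By the argument of Theorem 3 (2), the limit posterior converges, with all moments, to the gamma distribution of shape $h$ and rate $1$.

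Let $\psi_0$ be the function $\psi$ for that gamma distribution. For $\alpha\le3/2$, Lemma 1 bounds $\psi''y^{-\alpha-1}$ by

$$C(1+R)^3\log^2(1+y)\,(y^{-2}+y^{-5/2}).$$

This is integrable in $y$, and the tail bound (3) is uniform in $\alpha$. Hence

$$c_\alpha v(s)\to\int_0^\infty\psi_0''(s,y)\,y^{-2}dy,$$

boundedly in $s$. By (12),

$$c_\alpha(2\bar D_2-3\bar D_1)\to\int_0^\infty\big(\psi_0(2,y)-4\psi_0(1,y)+2\psi_0'(0,y)\big)\frac{dy}{y^2}.\tag{13}$$

With $z_\pm=h\pm i\sqrt h$, we have

$$\psi_0(2,y)=\sum_\pm\log(1+z_\pm y),\qquad\psi_0(1,y)=\log(1+hy),\qquad\psi_0'(0,y)=\langle\log(1+ty)\rangle.$$

For $\operatorname{Re}z>0$,

$$\int_0^\infty\big(\log(1+zy)-z\log(1+y)\big)\frac{dy}{y^2}=-z\log z.$$

Indeed, both sides have second derivative $-1/z$, and both vanish at $z=1$ and as $z\to0$. The subtracted terms cancel in (13), since $2h-4h+2\langle t\rangle=0$. Thus the limit in (13) is

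$$-2\operatorname{Re}(z_+\log z_+)+4h\log h-2\langle t\log t\rangle=\Delta(h).$$

It remains to prove positivity. Write $\{u\}$ for the fractional part of $u$. Direct integration gives

$$\frac{\Delta(h)}h=\int_0^1\frac{u^{-1/2}-1}{h+u}\,du-2\int_0^\infty\frac{\{u\}}{(h+u)^2}\,du=\int_0^\infty\frac{S''(u)}{(h+u)^2}\,du,$$

where

$$S(u)=\begin{cases}\frac8{15}u^{5/2}-\frac12u^3&(0\le u\le1),\\[3pt]\frac1{30}-\frac16\{u\}(1-\{u\})(1-2\{u\})&(u\ge1).\end{cases}$$

The function $S$ is of class $C^1$, both $S$ and $S'$ are bounded, and $S(0)=S'(0)=0$. It is positive for $u>0$, because $|x(1-x)(1-2x)|<1/5$ on $[0,1]$. Two integrations by parts give

$$\Delta(h)=6h\int_0^\infty\frac{S(u)}{(h+u)^4}\,du>0.\qquad\square$$

## 4 Smooth models

The next example is realizable, has a uniform prior on a compact interval, and meets the integrability requirements of [1] on that interval. It is smooth but not analytic.

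**Main Theorem 4 (Smoothness is not sufficient)** *Let $p(x|a)$ be the contaminated normal model with $\sigma^2>2$. There is an increasing $C^\infty$ bijection $a:[0,1]\to[0,1/2]$ such that the model $p(x|a(w))$ has the following properties.*

*(1) For every $m\ge0$ and $1\le s<\infty$, the function $\sup_w|\partial_w^mf(x,a(w))|$ belongs to $L^s(q)$. In particular, $w\mapsto f(\cdot,a(w))$ is of class $C^\infty$ in every $L^s(q)$.*

*(2) $\int\sup_wf(x,a(w))^2\,\sup_wp(x|a(w))\,dx<\infty$.*

*(3) With the uniform prior on $w$ and $\beta=1$, none of $D_1(n),D_2(n),D_3(n)$ tends to zero.*

*Proof of Main Theorem 4* By Main Theorem 2, fix $h$ so small that $\bar D_1,\bar D_2,\bar D_3>0$.

Choose a smooth function $\zeta:\mathbb R\to[0,1]$, with all derivatives bounded, which vanishes on the intervals $[j^3-j,j^3+j]$, $j\ge1$, and equals $1$ at distance at least $1$ from them. Put

$$\Phi(u)=\frac uh+\int_0^ux\,\zeta(x)\,dx,\qquad a(w)=\tfrac12e^{-\Phi(\log(1/w))},\qquad a(0)=0.$$

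Then $\Phi(u)\sim u^2/2$, and every derivative of $\Phi$ is $O(1+u)$. Hence $a(w)$ vanishes at $0$ faster than every power of $w$, and $|a^{(i)}(w)|\le C_iw^{-2i}a(w)$. In particular, $a$ is of class $C^\infty$.

(1) For $m\ge1$, the derivative $\partial_w^mf$ is a linear combination of products

$$\prod_l\frac{a^{(i_l)}Y}{1+aY},\qquad i_l\ge1,\quad\sum_li_l=m.$$

Since $a\le1/2$, we have $a|Y|/(1+aY)\le\min(1,2a|Y|)$. Therefore

$$|\partial_w^mf|\le Cw^{-2m}\big(a(w)|Y|\big)^{1/s}\le C|Y|^{1/s},$$

and $E|Y|\le2$. The case $m=0$ follows by integration from $w=0$.

(2) We have $|f|\le C(1+x^2)$ and $p(x|a)\le q(x)+p_1(x)$.

(3) The induced prior on $a$ satisfies $\varphi[0,a(w)]=w$. Since $\Phi'\ge1/h$, the first condition in (5) holds with $C=1$. For $w_j=e^{-j^3}$,

$$\varphi[0,t\,a(w_j)]=t^hw_j\qquad(|\log t|\le j/h).$$

Because $a_n/a_{n+1}\to1$, we can choose $n_j$ with $a_{n_j}/a(w_j)\to1$. The second condition in (5) then holds along $n_j$. The errors do not depend on the parametrization, so Theorem 4 gives $D_i(n_j)\to\bar D_i>0$ for $i=1,2,3$. $\square$

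## References

[1] S. Watanabe, *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press, 2009.

[2] S. Watanabe, Equations of states in singular statistical estimation, *Neural Networks* 23 (2010); arXiv:0712.0653.

[3] S. Watanabe, Asymptotic equivalence of Bayes cross validation and widely applicable information criterion in singular learning theory, *Journal of Machine Learning Research* 11 (2010), 3571–3594.

[4] *Resolving structure in singular Bayesian learning: sample insertion, thermodynamic geometry, and higher-order response*, arXiv:2612.41807.

[5] A. Vehtari, A. Gelman and J. Gabry, Practical Bayesian model evaluation using leave-one-out cross-validation and WAIC, *Statistics and Computing* 27 (2017).

[6] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*, Springer, 1986.

[7] H. Battey, P. McCullagh and D. Xiang, Non-standard boundary behaviour in two-component mixture models, arXiv:2407.20162.

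[8] T. T. Cai, X. J. Jeng and J. Jin, Optimal detection of heterogeneous and heteroscedastic mixtures, *Journal of the Royal Statistical Society B* 73 (2011).

[9] J. W. Tukey, A survey of sampling from contaminated distributions, in *Contributions to Probability and Statistics*, Stanford University Press, 1960.

[10] N. H. Bingham, C. M. Goldie and J. L. Teugels, *Regular Variation*, Cambridge University Press, 1987.
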